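\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathrm{RR}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Sensitivity Curves for Causal and Mediation Effects in Case-Control Studies with Unknown Prevalence: Possible Shapes and Optimal Recovery from a Few Refits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unmatched case-control study determines a population causal effect only as a function of the outcome prevalence. We ask what this function can look like, and how much of it is fixed by analyses carried out at $k$ assumed prevalences. We treat a binary exposure and mediator with arbitrary covariates, assume positivity, and work at the population level. For the total effect, the pure direct and indirect effects and the mediated interaction, the prevalences $\pi$ at which the effect is null either fill $(0,1)$ or satisfy $\sum\{\pi(1-\pi)\}^{1/2}<\infty$, and every such set occurs. Let $B$ be the absolute value of the product of Yule's coefficients of colligation between a target prevalence and the $k$ assumed ones. If each analysis reports its risks standardized to the cases and to the controls, the minimax error for the counterfactual risk under either exposure level is exactly $B/2$. If only the population risks are reported and all prevalences lie in a fixed compact subinterval of $(0,1)$, the minimax error on the log scale is of order $B$ for the total effect and of order $kB$ for its three components. On such an interval, no continuous summary of the study by $k$ numbers recovers the risk under an exposure level better, beyond a constant factor, than its values at $k$ well-chosen prevalences.
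\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling on the outcome leaves conditional odds ratios intact \citep{cornfield1951,prentice1979} and discards the outcome prevalence. Once a value for the prevalence is supplied, the cases and controls can be reweighted into a population, and marginal causal effects can be computed in it \citep{vanderlaan2008}. What the study itself determines is therefore a curve, which assigns an effect to every assumed prevalence. An investigator who is unsure of the prevalence needs this curve. So does a later reader who has a better figure for the prevalence but no access to the data, and who sees at most a few of its points.

Several special cases are understood. For a single covariate pattern, \citet{king2002} obtained the range of the risk ratio and of the risk difference over an interval of prevalences. \citet{jun2024} bounded causal relative and attributable risks under monotonicity assumptions, and \citet{gabriel2022} derived bounds that allow for unmeasured confounding. \citet{coston2022} wrote the marginal causal odds ratio as a function of the prevalence. They then concentrated on the geometric mean of the conditional odds ratios, whose logarithm is linear in the prevalence and is thus fixed by two values. These results do not describe the curves traced by covariate-adjusted marginal risks or by natural direct and indirect effects.

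Our starting point is the three-stage weighting method of \citet{islam2026}. Their Proposition~2 shows that, with the propensity score and the mediator model held fixed, a change of prevalence multiplies the odds of all counterfactual risks by a common factor. In their application this formula matched the refitted curves to three decimals, which led them to suggest that refitting can be omitted in practice. The population propensity score and mediator distribution, however, move with the prevalence too. This raises two questions that, as far as we know, have not been posed. Which curves can occur when everything is recomputed? And how many refits does it take to pin the curve down?

We answer both questions for a binary exposure and mediator under positivity, leaving sampling error aside. Under uniform overlap we characterize, up to scale, the four counterfactual risk curves that underlie the effects, and we find that they can be chosen independently of one another. We also determine exactly which sets of prevalences can make an effect null. In particular, an effect can reverse its direction infinitely often, whereas under the fixed-weight formula the total, direct and indirect effects never do. Even so, a few refits suffice on any moderate range of prevalences. We give explicit interpolation rules whose guarantees do not depend on the number or the distribution of the covariates, together with matching lower bounds. When the risks are reported separately for the case and control covariate distributions, the bounds for the risk under each exposure level match exactly. When only population risks are reported, the bounds match up to constants on each compact range, and with $k$ refits the mediation effects are harder to recover than the total effect by a factor of order $k$.

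The analytic tools are classical. We use Chebyshev--Markov rational functions and alternation arguments \citep{akhiezer1956,krein1977}, known estimates of Zolotarev numbers \citep{beckermann2017}, and the idea of \citet{fisher1980} of applying Borsuk's theorem to Blaschke products. Interpolation of Stieltjes functions has a large literature; see \citet{grabovsky2021}. The closest result is Theorem~2.1 of \citet{beckermann2022}, which bounds the relative error of rational interpolation of a Markov function by means of a Blaschke product. The function-theoretic content of our Theorem~\ref{thm:exact}(ii) is a variant of theirs. What we add is the identification of the functions that case-control studies generate, the construction of studies that attain the bounds, and the treatment of the double poles that mediation introduces.

Section~\ref{sec:shape} defines the curves and describes their shapes, and Section~\ref{sec:recover} treats their recovery. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Supplementary Materials at the end of the article.

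\section{Setting, Estimands and the Shape of the Curves}\label{sec:shape}

\subsection{Studies and their sensitivity curves}\label{sec:setting}

Let $A$, $M$ and $Y$ be a binary exposure, mediator and outcome, and let the covariates $X$ take values in any measurable space. By a \emph{study} we mean a pair of distributions of $(X,A,M)$, namely $P_1$ for the cases and $P_0$ for the controls. For $\pi\in(0,1)$, let $P_\pi$ be the population with prevalence $\pi$ and these two conditional distributions, and let $\E_\pi$ be its expectation. We always write $t=\pi/(1-\pi)$, and likewise $t'$ and $t_j$ for the odds of $\pi'$ and $\pi_j$. The number $3.14159\ldots$ is denoted by $\varpi$. Every study is assumed to satisfy the following condition.

\medskip
\noindent\textit{Assumption P (positivity).} $P_\pi(A=a,M=m\mid X)>0$ almost surely for all $a$ and $m$, and both exposure levels occur among the cases.
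\medskip

The assumption holds for all $\pi$ if it holds for one. Some statements involve a stronger property: a study has \emph{overlap $\eta$} if $P_y(A=a,M=m\mid X)\ge\eta$ almost surely under $P_y$, for all $a$, $m$ and $y$.

Let $r$, $r_a$ and $r_{am}$ be the risks of $Y=1$ under $P_\pi$ given $X$, given $(X,A=a)$ and given $(X,A=a,M=m)$. Put $e_a=P_\pi(A=a\mid X)$ and $f(m\mid a)=P_\pi(M=m\mid X,A=a)$. All of these are functions of $X$, and all depend on $\pi$. The four \emph{risk curves} are
\begin{equation}
\nu(a,a^\ast;\pi)=\E_\pi\Big\{\sum_m f(m\mid a^\ast)\,r_{am}\Big\},\qquad a,a^\ast\in\{0,1\}, \label{eq:nu}
\end{equation}
and they are positive by Assumption P. At the true prevalence, and under the usual conditions for natural effects \citep{imai2010}, (\ref{eq:nu}) is the mean of the nested counterfactual $Y\{a,M(a^\ast)\}$. It equals the weighting functional in Theorem~2 of \citet{islam2026} when all weights are computed at $\pi$. Following those authors, and suppressing $\pi$, we consider
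\[
\RR^{\mathrm{TE}}=\frac{\nu(1,1)}{\nu(0,0)},\quad
\RR^{\mathrm{PDE}}=\frac{\nu(1,0)}{\nu(0,0)},\quad
\RR^{\mathrm{PIE}}=\frac{\nu(0,1)}{\nu(0,0)},\quad
\RR^{\mathrm{InE}}=\frac{\nu(1,1)\nu(0,0)}{\nu(1,0)\nu(0,1)}.
\]
These are the total effect, the pure direct and indirect effects, and the mediated interaction. An effect is \emph{null} at $\pi$ if it equals one there.

\subsection{What is lost by holding the weights fixed?}\label{sec:slope}

The following identity moves the risks from one prevalence to another.

\begin{lemma}\label{lem:move}
Let $z=t'/t-1$. With all conditional probabilities evaluated at $\pi$,
\begin{equation}
\frac{\nu(a,a^\ast;\pi')}{\pi'}=\frac1\pi\,\E_\pi\Big\{\sum_m f(m\mid a^\ast)\,r_{am}\,
\frac{1+zr}{1+zr_{a^\ast}}\,\frac{1+zr_{a^\ast m}}{1+zr_{am}}\Big\}. \label{eq:move}
\end{equation}
\end{lemma}

The last ratio cancels when $a=a^\ast$. Its presence when $a\ne a^\ast$ will account for the difference between the total effect and the mediation effects. Differentiating (\ref{eq:move}) gives the exact local sensitivity.

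\begin{proposition}\label{prop:slope}
For every study,
\[
\frac{d\log\RR^{\mathrm{TE}}}{d\log t}=-\E_\pi\Big[(r_1-r_0)\Big\{\frac{e_0r_1}{\nu(1,1)}+\frac{e_1r_0}{\nu(0,0)}\Big\}\Big].
\]
If $r_1/r_0$ is constant in $X$ at this prevalence, the slope is $-\{\nu(1,1)-\nu(0,0)\}(1+\mathrm{CV}^2)$, where $\mathrm{CV}$ is the coefficient of variation of $r_0(X)$.
\end{proposition}

The fixed-weight formula gives the slope $-\{\nu(1,1)-\nu(0,0)\}$. Under a constant conditional risk ratio it therefore understates the sensitivity by the factor $1+\mathrm{CV}^2$, which is large when the covariates predict the outcome well.

\subsection{Which curves can occur?}\label{sec:univ}

For $\beta\in[0,\infty]$ let $\rho_\beta(t)=t/(t+\beta)$. This is the risk in a cell whose probability among controls is $\beta$ times its probability among cases. For a signed measure $\sigma$ on $(0,\infty)$, put $\|\sigma\|=\int(1+\beta^{-1})\,|\sigma|(d\beta)$. We consider curves of the form
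\begin{equation}
\nu(a,a^\ast;\pi)=\pi+(1-\pi)\Big[\int\rho_\beta(t)\,\sigma_{aa^\ast}(d\beta)+\int\rho_\beta(t)\{1-\rho_\beta(t)\}\,\tau_{aa^\ast}(d\beta)\Big],\quad \tau_{00}=\tau_{11}=0. \label{eq:rep}
\end{equation}
The \emph{total norm} of the six measures in (\ref{eq:rep}) is the sum of their norms.

\begin{theorem}\label{thm:shape}
\begin{enumerate}
\item[(i)] The risk curves of a study with overlap $\eta>0$ have the form (\ref{eq:rep}), with total norm bounded by a constant that depends only on $\eta$.
\item[(ii)] There is an absolute constant $\delta>0$ such that any six measures of total norm at most $\delta$ give, through (\ref{eq:rep}), the risk curves of a study with one real covariate and overlap $1/18$. The study can be chosen to depend continuously, in total variation, on the measures.
\end{enumerate}
\end{theorem}

Within the size limit $\delta$, each curve can be prescribed without regard to the other three. Complete knowledge of the total effect curve thus leaves the direct and indirect effect curves free. Extreme weights play no part in this, since every exposure-mediator pattern in part (ii) has conditional probability at least $1/18$ at every prevalence.

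\subsection{At which prevalences can an effect vanish?}\label{sec:null}

A sensitivity analysis is often summarized by its tipping points. The next result describes all their possible configurations.

\begin{theorem}\label{thm:null}
Fix one of the four effects, and let $Z$ be a proper subset of $(0,1)$.
\begin{enumerate}
\item[(i)] There is a study in which the effect is null exactly on $Z$ if and only if
\begin{equation}
\sum_{\pi\in Z}\sqrt{\pi(1-\pi)}<\infty. \label{eq:blaschke}
\end{equation}
\item[(ii)] Under (\ref{eq:blaschke}), the study can be chosen with overlap $1/18$ and so that the effect changes direction at each point of $Z$. Three such sets can be prescribed simultaneously for the total, pure direct and pure indirect effects.
\end{enumerate}
\end{theorem}

For instance, an indirect effect can reverse at every prevalence $j^{-3}$, $j\ge2$. If it is null at every prevalence $j^{-2}$, $j\ge 2$, it is null everywhere. The theorem also shows that analyses at the two ends of a plausible range need not bracket the effect, and need not even reveal its direction in between.

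\section{Recovery of the Curves from a Few Refits}\label{sec:recover}

\subsection{Overview}\label{sec:overview}

Suppose that the analysis is carried out at $k\ge1$ distinct prevalences $\pi_1,\ldots,\pi_k$, which we call nodes. The \emph{plain report} consists of the values $\nu(a,a^\ast;\pi_j)$. Let $\nu_y(a,a^\ast;\pi)$ be the expression (\ref{eq:nu}) with the outer expectation taken under $P_y$, so that $\nu=\pi\nu_1+(1-\pi)\nu_0$. These are the risks standardized to the cases and to the controls; for $a=a^\ast$ they also appear in \citet{coston2022}. The \emph{split report} consists of the values $\nu_y(a,a^\ast;\pi_j)$.

A reader wants a risk or an effect at a target prevalence $\pi$. The \emph{minimax error} is the infimum, over all functions of the report, of the supremum over studies of the absolute error. It turns out to be governed by the coefficient of colligation of \citet{yule1912},
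\[
\chi(\pi',\pi)=\frac{\sqrt{t'}-\sqrt t}{\sqrt{t'}+\sqrt t}=\tanh\frac{\log(t'/t)}4,
\]
through the product
\begin{equation}
b=\prod_{j=1}^k\chi(\pi_j,\pi),\qquad B=|b|. \label{eq:B}
\end{equation}

\subsection{Exact errors for split reports}\label{sec:exact}

Fix $a$, and define
\[
N_j=\pi\nu_1(a,a;\pi_j)+(1-\pi)\nu_0(a,a;\pi_j),\qquad
\ell_j=\prod_{l\ne j}\frac{\chi(\pi_l,\pi)}{\chi(\pi_l,\pi_j)}.
\]
The $\ell_j$ are Lagrange weights in which Yule's coefficient takes the place of a difference. We use two rules, the first for absolute and the second for relative error:
\begin{equation}
\tilde\nu(a,a)=\frac{(-1)^kb}{2}+\sum_{j=1}^k\ell_jN_j,\qquad
\hat\nu(a,a)=\frac1{1-b^2}\sum_{j=1}^k\ell_j\{1-\chi(\pi_j,\pi)\}^2N_j. \label{eq:rules}
\end{equation}

\begin{theorem}\label{thm:exact}
For split reports, any nodes and any target prevalence, the following statements hold.
\begin{enumerate}
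\item[(i)] The minimax error for $\nu(a,a;\pi)$ equals $B/2$ and is attained by $\tilde\nu(a,a)$.
\item[(ii)] The minimax error for $\log\nu(a,a;\pi)$ equals $2\artanh B$ and is attained by $\log\hat\nu(a,a)$.
\item[(iii)] The rule $\log\{\hat\nu(1,1)/\hat\nu(0,0)\}$ recovers $\log\RR^{\mathrm{TE}}$ with error at most $4\artanh B$. The minimax error is at least $2\artanh B$, and it tends to $4\artanh B$ when $t,t_1,\ldots,t_k$ are multiplied by a common factor that tends to zero.
\end{enumerate}
\end{theorem}

By part (i), each further refit multiplies the worst-case error by the absolute value of its own Yule coefficient, wherever the earlier nodes lie. A node whose odds are within a factor of two of the target reduces it more than fivefold. By parts (ii) and (iii), a rare outcome gives no protection in the worst case. The reason is that an outcome can be rare in the population and still common in the strata that dominate a counterfactual risk.

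\subsection{Plain reports and the cost of mediation}\label{sec:plain}

The least favourable studies for Theorem~\ref{thm:exact} have poor overlap. The next result shows that the order $B$ persists for plain reports even under good overlap, and it covers the mediation effects. Fix an interval $I=[\pi_-,\pi_+]\subset(0,1)$, and let $\Gamma=t_+/t_->1$ be the odds ratio of its endpoints. Here and in Section~\ref{sec:nodes}, $c$ and $C$ denote positive constants that depend only on $I$.

\begin{theorem}\label{thm:plain}
For plain reports, with the nodes and the target in $I$, the minimax error lies
\begin{enumerate}
\item[(i)] between $cB$ and $CB$ for $\log\nu(a,a)$ and for $\log\RR^{\mathrm{TE}}$;
\item[(ii)] between $ckB$ and $CkB$ for $\log\nu(a,1-a)$ and for the logarithms of $\RR^{\mathrm{PDE}}$, $\RR^{\mathrm{PIE}}$ and $\RR^{\mathrm{InE}}$.
\end{enumerate}
The upper bounds are attained by estimating each risk with a linear combination of its own $k$ reported values. The lower bounds remain true when only studies with overlap $1/18$ are admitted.
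\end{theorem}

The factor $k$ comes from the measures $\tau_{10}$ and $\tau_{01}$ in (\ref{eq:rep}). The proof uses the same weights for $\nu(0,0)$ and $\nu(1,1)$. Hence a total effect that is null at $k$ points of $I$ satisfies $|\log\RR^{\mathrm{TE}}|\le C\tanh^k\{(\log\Gamma)/4\}$ throughout $I$. Many reversals within a fixed range are possible by Theorem~\ref{thm:null}, but they force the total effect to be small there.

\subsection{Choice of nodes and other summaries}\label{sec:nodes}

Minimizing the largest value of $B$ on $I$ is a problem solved by Zolotarev. Let $K$ be the complete elliptic integral of the first kind as a function of the modulus, put $\kappa=(1-1/\Gamma)^{1/2}$, and let
\[
R=\exp\{\varpi K(\Gamma^{-1/2})/K(\kappa)\}\ \ge\ \exp\{\varpi^2/\log(16\Gamma)\}.
\]
We use two known facts:
\begin{equation}
\max_{\pi\in I}B\ge R^{-k}\ \text{ for all }t_1,\ldots,t_k>0,\qquad
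\max_{\pi\in I}B\le 2R^{-k}\ \text{ for the optimal nodes}. \label{eq:zol}
\end{equation}
The optimal nodes lie in $I$ and are given by $t_j=t_+\,\mathrm{dn}^2\{(2j-1)K(\kappa)/(2k);\kappa\}$, where $\mathrm{dn}$ is a Jacobi elliptic function. See \citet[(3.1) and Corollary~3.2]{beckermann2017} and the proof of Corollary~2.4 in \citet{beckermann2022}.

One might hope to do better by publishing other features of the study, such as derivatives of the curve or moments of the conditional risks. Part (ii) below limits what this can achieve.

\begin{proposition}\label{prop:width}
\begin{enumerate}
\item[(i)] With the best $k$ nodes in $I$, the largest minimax error over $I$ lies between $cR^{-k}$ and $CR^{-k}$ for the quantities in Theorem~\ref{thm:plain}(i), and between $ckR^{-k}$ and $CkR^{-k}$ for those in Theorem~\ref{thm:plain}(ii).
\item[(ii)] Let $\Phi$ map the studies with one real covariate and overlap $1/18$ into $\mathbb R^k$, continuously in total variation. For each of the four risks and each of the four effects, there are two such studies with the same value of $\Phi$ whose log curves differ by at least $cR^{-k}$ somewhere in $I$.
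\end{enumerate}
\end{proposition}

No exact sensitivity formula can therefore be based on finitely many continuous summaries. For the curve $\nu(a,a;\cdot)$, its values at the optimal nodes are, up to a constant factor, the best $k$ continuous summaries that one could publish. For $\nu(a,1-a;\cdot)$ they are within a factor of order $k$ of the best.

\section{Numerical Illustration}\label{sec:num}

We take $I=[0.04,0.25]$, the range examined in the application of \citet{islam2026}. The numbers below come from evaluating formulas, and no data are reanalysed.

Two strata are enough for a reversal in this range. Let the first contain $60\%$ of the cases and $10\%$ of the controls, with exposure probability $2/3$ among its cases and $1/3$ among its controls. Let the second contain everyone else, with these two probabilities exchanged, and let the mediator be an independent fair coin. Then
\[
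\RR^{\mathrm{TE}}=\Big\{0.6\,\frac{t+1/6}{t+1/12}+0.4\,\frac{t+9/4}{t+9/2}\Big\}\Big/\Big\{0.6\,\frac{t+1/6}{t+1/3}+0.4\,\frac{t+9/4}{t+9/8}\Big\}.
\]
This equals $1.07$ at $\pi=0.04$ and $0.81$ at $\pi=0.25$. Started from either end, the fixed-weight formula gives the wrong direction at the other.

For this range $\Gamma=8$ and $R\approx7.86$. Table~\ref{tab:nodes} combines Theorem~\ref{thm:exact} with (\ref{eq:zol}). In every study, a split report at three prevalences determines the total effect to within $1.7\%$ over the whole range.

\begin{table}[ht]
\centering
\caption{Optimal nodes for prevalences between $0.04$ and $0.25$, and guaranteed errors of the rules (\ref{eq:rules}). The bounds refer to the unrounded nodes and are rounded upwards.}
\label{tab:nodes}
\begin{tabular}{clll}
\toprule
$k$ & Nodes & Error in $\nu(a,a)$ & Error in $\log\RR^{\mathrm{TE}}$\\
\midrule
1 & 0.105 & 0.13 & 1.1\\
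2 & 0.054, 0.196 & 0.017 & 0.13\\
3 & 0.046, 0.105, 0.224 & 0.0021 & 0.017\\
4 & 0.043, 0.074, 0.148, 0.235 & 0.00027 & 0.0021\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

One analysis does not determine how an effect depends on the prevalence, but a handful nearly do. An investigator who publishes split reports at three or four well-chosen prevalences lets any reader insert a value from a moderate range and obtain the total effect with a small guaranteed error. The mediation effects can be recovered at the same geometric rate, with an additional factor of order $k$ that is unavoidable for plain reports.

The results concern population quantities. They apply unchanged to the plug-in curves of any fitted pair of case and control distributions that satisfies Assumption P. They need not apply exactly to parametric weighting models fitted separately at each prevalence, because such fits may not correspond to a single study. The bounds hold for all target prevalences at once, so a joint confidence region for the report yields a simultaneous band for the curve with at least the same coverage. We have not studied the best interpolation rule when sampling error is comparable to $B$. A causal reading of the curves also requires the usual absence of unmeasured confounding.

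Two problems remain open. We have the order of the minimax error for the mediation effects but not its exact value. Matched designs, in which the controls no longer represent $P_0$, would need a separate analysis.

\section*{Supplementary Materials}

In the proofs, $c$ and $C$ may change from line to line, and $\delta_\gamma$ is the unit mass at $\gamma$. If the target is a node, then $B=0$ and recovery is exact, so we assume that it is not. The lower bounds on minimax errors use the fact that such an error is at least half the difference between two studies with the same report.

\subsection*{S1\quad Proofs of Lemma~\ref{lem:move} and Proposition~\ref{prop:slope}}

Let $g_y(x,a,m)$ be densities of $P_y$ with respect to a common measure $dx$ times counting measure, and put $L_t=tg_1+g_0$. Omitted arguments are summed over. Under $P_\pi$ the density of $(X,A,M)$ is $(1-\pi)L_t$, and the risk in any cell is $tg_1/L_t$. Hence
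\begin{equation}
V_{aa^\ast}(t):=\frac{\nu(a,a^\ast;\pi)}{\pi}=\int\sum_mg_1(x,a,m)\,\frac{L_t(x)}{L_t(x,a^\ast)}\,\frac{L_t(x,a^\ast,m)}{L_t(x,a,m)}\,dx. \tag{S1}
\end{equation}
In a cell with risk $q$ at $\pi$ we have $L_{t'}/L_t=1+zq$, which proves Lemma~\ref{lem:move}. We shall use the lemma in the form
\begin{equation}
\frac{V_{aa^\ast}(t')}{V_{aa^\ast}(t)}=\E^\ast\Big(\frac{1+zq_1}{1+zq_2}\,\frac{1+zq_3}{1+zq_4}\Big). \tag{S2}
\end{equation}
Here $\E^\ast$ averages over a probability distribution of $(q_1,\ldots,q_4)\in[0,1]^4$ that does not depend on $t'$, and $q_3=q_4$ if $a=a^\ast$.

The integrand of (\ref{eq:move}) has a bounded derivative near $z=0$. Differentiation gives $d\log V_{aa}/d\log t=\E_\pi\{r_a(r-r_a)\}/\nu(a,a)$. Substituting $r-r_1=-e_0(r_1-r_0)$ and $r-r_0=e_1(r_1-r_0)$ proves the first claim of Proposition~\ref{prop:slope}. If $r_1=\lambda r_0$, the expression in braces in the proposition is $r_0/\nu(0,0)$. The slope is then $-(\lambda-1)\E_\pi(r_0^2)/\nu(0,0)$, which is the second claim.\qed

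\subsection*{S2\quad Proof of Theorem~\ref{thm:shape}}

We have
\[
\frac{\nu(a,a^\ast;\pi)-\pi}{1-\pi}=\int\sum_mf(m\mid a^\ast)\{L_t(x)r_{am}-tg_1(x)\}\,dx.
\]
Strata with $g_1(x)g_0(x)=0$ contribute nothing. In any other stratum, write $d=g_0(x)$ and $\beta=g_0(x)/g_1(x)$, and let $p_y$ be the conditional distribution of $(A,M)$ under $P_y$. Put $\beta_a=\beta p_0(a)/p_1(a)$ and $\beta_{am}=\beta p_0(a,m)/p_1(a,m)$, so that $r_a=\rho_{\beta_a}$ and $r_{am}=\rho_{\beta_{am}}$. We have $L_t(x)\rho_\gamma-tg_1(x)=d(1-\gamma/\beta)\rho_\gamma$ and $f(m\mid a^\ast)=r_{a^\ast}p_1(m\mid a^\ast)+(1-r_{a^\ast})p_0(m\mid a^\ast)$. The stratum therefore contributes
\begin{equation}
\begin{cases}
d(1-\beta_a/\beta)\rho_{\beta_a}, & a=a^\ast,\\[2pt]
d\sum_m(1-\beta_{am}/\beta)\rho_{\beta_{am}}\big[p_1(m\mid a^\ast)+\{p_0(m\mid a^\ast)-p_1(m\mid a^\ast)\}(1-\rho_{\beta_{a^\ast}})\big], & a\ne a^\ast.
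\end{cases} \tag{S3}
\end{equation}
For $\alpha\ne\gamma$,
\begin{equation}
(1-\rho_\alpha)\rho_\gamma=\frac{\alpha(\rho_\alpha-\rho_\gamma)}{\gamma-\alpha}=\frac1{\gamma-\alpha}\int_\alpha^\gamma\frac\alpha v\,\rho_v(1-\rho_v)\,dv. \tag{S4}
\end{equation}

\paragraph{Part (i).} All $\beta_a$ and $\beta_{am}$ lie in $[\eta\beta,\beta/\eta]$. By (S3) and the last expression in (S4), the stratum contributes measures that are supported in this interval and have total variation at most $C_\eta d$. Their norms are at most $C_\eta d(1+1/\beta)=C_\eta\{g_0(x)+g_1(x)\}$. Integration over $x$ proves the claim.

\paragraph{Part (ii).} We use six types of strata, each given by a pair $(p_1,p_0)$, and the six further types obtained by exchanging the exposure labels. The ratio $\beta$ is free, and $\gamma$ denotes a multiple of $\beta$ that is fixed for each type.

\emph{Exposure types.} Under both $p_1$ and $p_0$, the mediator is a fair coin independent of $A$. The pair $\{p_1(A=1),p_0(A=1)\}$ is $(1/3,1/5)$ or $(1/5,1/3)$. By (S3), the contributions to $(\sigma_{11},\sigma_{00})$ are $d(\frac25\delta_{3\beta/5},-\frac15\delta_{6\beta/5})$ and $d(-\frac23\delta_{5\beta/3},\frac16\delta_{5\beta/6})$. These are positive multiples of
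\begin{equation}
(\delta_\gamma,\,-\tfrac12\delta_{2\gamma})\qquad\text{and}\qquad(-\delta_\gamma,\,\tfrac14\delta_{\gamma/2}). \tag{S5}
\end{equation}
These types also affect $\sigma_{10}$ and $\sigma_{01}$, but not $\tau_{10}$ or $\tau_{01}$.

\emph{Mediator types.} Under both $p_1$ and $p_0$, the exposure is a fair coin and $p_y(M=1\mid A=0)=w$. Among the exposed, $p_1(M=1\mid A=1)=1/3$ and $p_0(M=1\mid A=1)=1/5$. Only $\sigma_{10}$ is affected, and it receives $d\{\frac25w\delta_{3\beta/5}-\frac15(1-w)\delta_{6\beta/5}\}$. For $w=1/2$ and $w=1/9$ this is a positive multiple of
\begin{equation}
\delta_\gamma-\tfrac12\delta_{2\gamma}\qquad\text{and}\qquad-\delta_\gamma+\tfrac14\delta_{\gamma/2}, \tag{S6}
\end{equation}
respectively.

\emph{Double-pole types.} Here $p_1$ is uniform, $p_0(1,1)=1/5$, $p_0(1,0)=2/5$, and $p_0(M=1\mid A=0)$ is $2/3$ or $1/3$. Then $\beta_{11}=\beta_0=4\beta/5$, $\beta_{10}=8\beta/5$, $\beta_1=6\beta/5$ and $\{\beta_{00},\beta_{01}\}=\{8\beta/15,16\beta/15\}$. Exactly one product in (S3) has two equal indices, and it contributes $\pm(d/30)\delta_{4\beta/5}$ to $\tau_{10}$. By the middle expression in (S4), all other terms can be assigned to the measures $\sigma_{aa^\ast}$.

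Every entry of every table is at least $1/18$. Let the covariate be the pair (type, $\beta$), coded as one real number. If type $i$ has control mass $d_i(d\beta)$, its case mass is $d_i(d\beta)/\beta$. Its case and control masses thus add up to $\|d_i\|$, and the measures that it contributes have total norm at most $C\|d_i\|$.

We choose the $d_i$ in three steps. First, split $\tau_{10}$ and $\tau_{01}$ into positive and negative parts, and produce them exactly with the double-pole types.

Second, split what remains to be produced of $\sigma_{11}$ and $\sigma_{00}$ in the same way, and match each part by the leading term $\pm\delta_\gamma$ of an exposure type. The secondary terms in (S5) leave a new remainder. Both $\|\frac12\delta_{2\gamma}\|$ and $\|\frac14\delta_{\gamma/2}\|$ are at most $\frac12\|\delta_\gamma\|$, so the norm of the remainder is at least halved. Repeating this and summing the geometric series produces $\sigma_{11}$ and $\sigma_{00}$ exactly.

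Third, apply the same iteration with (S6) to what remains of $\sigma_{10}$ and $\sigma_{01}$. No step disturbs the measures fixed in earlier steps.

The sum of the $\|d_i\|$ is at most an absolute constant times the total norm of the target, so it is less than one if $\delta$ is small. Place the unused case and control masses in one more stratum with $p_1$ and $p_0$ uniform. It contributes nothing, by (S3). Finally, Jordan decomposition and dilation are Lipschitz maps in $\|\cdot\|$, and the series converge uniformly over the admissible targets. The study is therefore continuous in the target.\qed

\subsection*{S3\quad Curves with prescribed zeros and the proof of Theorem~\ref{thm:null}}

Given nodes, write $u_j=\sqrt{t_j}$ and $b(u)=\prod_j(u_j-u)/(u_j+u)$, so that the number $b$ in (\ref{eq:B}) is $b(\sqrt t)$. For $\beta=e^s$ we have $b(i\sqrt\beta)=e^{-i\theta}$, where, with dots denoting derivatives in $s$,
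\begin{equation}
\theta=2\sum_{j=1}^k\arctan\sqrt{\beta/t_j},\qquad
\dot\theta=\sum_{j=1}^k\frac{\sqrt{\beta t_j}}{\beta+t_j}\le\frac k2,\qquad|\ddot\theta|\le\frac{\dot\theta}2. \tag{S7}
\end{equation}

\begin{slemma}\label{lem:cauchy}
Let $h$ be analytic with $|h|\le1$ on $\re u>0$, real for $u>0$, and continuous on $\{\re u\ge0,\,u\ne0\}$. Put $H_h(t)=h(\sqrt t)\,t^2/(1+\sqrt t)^6$.
\begin{enumerate}
\item[(i)] $H_h=\int\rho_\beta\,\sigma_h(d\beta)$, where $\sigma_h(d\beta)=\varpi^{-1}\im\{h(i\sqrt\beta)\,\beta/(1+i\sqrt\beta)^6\}\,d\beta$ and $\|\sigma_h\|\le1/\varpi$.
\item[(ii)] If $h=b$ for $k$ nodes in $I$, then also $H_b=\int\rho_\beta\,\sigma(d\beta)+\int\rho_\beta(1-\rho_\beta)\,\tau(d\beta)$ with $\|\sigma\|+\|\tau\|\le C/k$.
\end{enumerate}
\end{slemma}

\begin{proof}
(i) The function $G(t)=H_h(t)/t$ is analytic off $(-\infty,0]$. Since $|1+\sqrt t|^2\ge1+|t|$ there, $|G(t)|\le|t|/(1+|t|)^3$. Cauchy's formula on a keyhole contour gives $G(t)=-\varpi^{-1}\int_0^\infty\im G(-\beta+i0)\,(t+\beta)^{-1}d\beta$, which is the stated representation. The norm is at most $\varpi^{-1}\int_0^\infty(1+\beta)^{-2}d\beta=1/\varpi$.

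(ii) By (i), $H_b=\int\rho_\beta\im(e^{-i\theta}U)\,ds$ with $U=\beta^2/\{\varpi(1+i\sqrt\beta)^6\}$. Here $|U|\le\beta^2/(1+\beta)^3$ and $|\dot U|\le2|U|$. Put $W=iU/\dot\theta$, so that $e^{-i\theta}U=W\,d(e^{-i\theta})/ds$. Because the nodes lie in $I$, we have $\dot\theta\ge ck\sqrt\beta/(1+\beta)$. Together with (S7) this gives
\[
|W|+|\dot W|\le Ck^{-1}\beta^{3/2}/(1+\beta)^2.
\]
Integrate by parts, using $\partial\rho_\beta/\partial s=-\rho_\beta(1-\rho_\beta)$. The boundary terms vanish, and
\[
H_b=\int\rho_\beta(1-\rho_\beta)\im(We^{-i\theta})\,ds-\int\rho_\beta\im(\dot We^{-i\theta})\,ds.
\]
Both measures have norm at most $Ck^{-1}\int\sqrt\beta\,(1+\beta)^{-1}ds\le C/k$.
\end{proof}

\paragraph{Necessity of (\ref{eq:blaschke}).} Apply (S2) with $t=1$. For $t'=|t'|e^{i\phi}$ with $|\phi|<\varpi$, projection on the direction $e^{i\phi/2}$ gives
\[
|1-q+qt'|\ge(1-q+q|t'|)\cos(\phi/2),\qquad 0\le q\le1.
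\]
Hence each $V_{aa^\ast}$ is analytic off $(-\infty,0]$. If $t'=u^2$ with $\re u>1$, then $\cos(\phi/2)\ge1/|u|$, and each of the two ratios in (S2) has modulus at most $|u|^3$. The same holds for $t'=u^{-2}$, because replacing $t'$ by $1/t'$ in a ratio amounts to replacing each $q$ by $1-q$. Thus $|V_{aa^\ast}(u^{\pm2})|\le V_{aa^\ast}(1)|u|^6$.

The effect is null exactly at the positive zeros of a function $D$, which is either a difference of two of the $V_{aa^\ast}$ or $V_{11}V_{00}-V_{10}V_{01}$. It does not vanish identically, because $Z\ne(0,1)$. The functions $u^{-12}D(u^{\pm2})$ are bounded and analytic on $\re u>1$. Their real zeros therefore satisfy the Blaschke condition $\sum(u-1)/\{1+(u-1)^2\}<\infty$. Moreover, $D$ has finitely many zeros in $[1/4,4]$. It follows that $\sum_Z\min(t^{1/2},t^{-1/2})<\infty$. This is equivalent to (\ref{eq:blaschke}), since $\sqrt{\pi(1-\pi)}=\sqrt t/(1+t)$.

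\paragraph{Sufficiency and part (ii).} Enumerate $Z$, and let $h(u)=\prod_j\epsilon_j(u_j-u)/(u_j+u)$, where $\epsilon_j=1$ if $u_j\ge1$ and $\epsilon_j=-1$ otherwise. On $\{\re u\ge0,\,u\ne0\}$, the $j$th factor differs from one by at most $2|u|/u_j$ in the first case and $2u_j/|u|$ in the second. By (\ref{eq:blaschke}) the product converges locally uniformly there. It satisfies the conditions of Lemma~\ref{lem:cauchy}, and its zeros are exactly the $u_j$, all simple.

By Theorem~\ref{thm:shape}(ii), we may take $\nu(0,0;\pi)=\pi$ and let each of the other three curves be $\pi$ or $\pi+(\delta/3)(1-\pi)H_h(t)$, with its own $h$. This prescribes the null sets of the first three effects. Perturbing $\nu(1,1)$ alone does the same for the mediated interaction.\qed

\subsection*{S4\quad Proof of Theorem~\ref{thm:exact}}

Let $T(\beta)=\cos\theta$, with $\theta$ as in (S7); this is the Chebyshev--Markov function of the nodes. It is rational in $\beta$, because $T(-u^2)=\{b(u)+1/b(u)\}/2$ is rational and even in $u$. Its poles are the points $-t_j$ and are simple. Evaluating the residues gives
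\begin{equation}
T(\beta)=(-1)^k+\sum_{j=1}^k\frac2{b_j}\,\rho_\beta(t_j),\qquad b_j=\prod_{l\ne j}\chi(\pi_l,\pi_j). \tag{S8}
\end{equation}
As $\beta$ runs through $[0,\infty]$, $\theta$ increases from $0$ to $k\varpi$. Thus $|T|\le1$ there, and $T$ alternates between $1$ and $-1$ at $k+1$ points, the last being $\infty$. Put $\varepsilon=1/|T(-t)|=2B/(1+B^2)$, and note that $(1+\varepsilon)/(1-\varepsilon)=\{(1+B)/(1-B)\}^2$. Let $T_+$ be the Chebyshev--Markov function of the $k+1$ points $t,t_1,\ldots,t_k$.

\paragraph{Upper bounds.} For all $\beta\in[0,\infty]$,
\begin{align}
\rho_\beta(t)-\frac b2\,T_+(\beta)&=\frac{(-1)^kb}2+\sum_j\ell_j\rho_\beta(t_j), \tag{S9}\\
\rho_\beta(t)\Big\{1-\frac{T(\beta)}{T(-t)}\Big\}&=\frac1{1+b^2}\sum_j\ell_j\{1-\chi(\pi_j,\pi)\}^2\rho_\beta(t_j). \tag{S10}
\end{align}
Identity (S9) is (S8) for $T_+$, rearranged. The left side of (S10) is rational, vanishes at infinity, and has no pole at $-t$. By (S8), its coefficient of $\rho_\beta(t_j)$ is $4bt/\{(1+b^2)b_j(t_j-t)\}$. This agrees with the right side, because $b/b_j=\ell_j\chi(\pi_j,\pi)$ and $4t\chi(\pi_j,\pi)/(t_j-t)=\{1-\chi(\pi_j,\pi)\}^2$.

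For a probability measure $\mu$ on $[0,\infty]$, write $F_\mu(t')=\int\rho_\beta(t')\,\mu(d\beta)$. In any study, $\nu_y(a,a;\pi')=F_{\mu_y}(t')$, where $\mu_y$ is the distribution of $g_0(X,a)/g_1(X,a)$ under $P_y$. With $\mu=\pi\mu_1+(1-\pi)\mu_0$ we have $F_\mu(t)=\nu(a,a;\pi)$ and $F_\mu(t_j)=N_j$. Integrating (S9) and (S10) against $\mu$ gives
\[
|\tilde\nu(a,a)-\nu(a,a;\pi)|\le\frac B2,\qquad\frac{1-B}{1+B}\le\frac{\hat\nu(a,a)}{\nu(a,a;\pi)}\le\frac{1+B}{1-B}.
\]
These imply all three upper bounds.

\paragraph{From mixing measures to studies.} Let $\mu$ be a probability measure on $(0,\infty)$. Let $X=\beta$ have distribution $\mu$ among both cases and controls, let $M$ be an independent fair coin, and set
\[
P_1(A=1\mid\beta)=\frac{1}{n(1+\beta)},\qquad P_0(A=1\mid\beta)=\frac{\beta}{n(1+\beta)}.
\]
At any prevalence $\pi'$ the risk among the exposed is $\rho_\beta(t')$, and the risk among the unexposed tends to $\pi'$ uniformly in $\beta$. Thus, as $n\to\infty$,
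\begin{equation}
\nu_y(1,a^\ast;\pi')\to F_\mu(t'),\qquad\nu_y(0,a^\ast;\pi')\to\pi'\qquad\text{for all }y,\ a^\ast,\ \pi'. \tag{S11}
\end{equation}
By weak approximation, a sequence of studies with the limits (S11) exists for every probability measure $\mu$ on $[0,\infty]$.

Two studies can be \emph{pooled} by taking the disjoint union of their covariate spaces and using the same mixing proportions for cases and for controls. Each $\nu_y$ is affine under pooling. This allows us to turn approximate agreement of reports into exact agreement.

\begin{slemma}\label{lem:match}
Suppose that the split reports of two sequences of studies differ by $o(1)$. Then the studies can be modified, changing each risk by $o(1)$, so that the split reports are eventually identical.
\end{slemma}

\begin{proof}
By pooling, the set of all split reports is a convex subset of $\mathbb R^{8k}$. Let $v$ be a point of its relative interior. Let $D_n\ne0$ be the first report minus the second, and put $\alpha_n=|D_n|^{1/2}$. The vector $D_n$ is parallel to the affine hull of the set, so $v-(1-\alpha_n)D_n/\alpha_n$ is a report for large $n$. Pool the first study with one that has this report, and pool the second with one that has report $v$, giving weight $\alpha_n$ to each added study. The resulting reports coincide.
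\end{proof}

\paragraph{Lower bound in (i).} There is a nonzero signed measure on the $k+2$ alternation points of $T_+$ that annihilates the $k+1$ functions $1,\rho_\beta(t_1),\ldots,\rho_\beta(t_k)$. A nontrivial linear combination of these functions is a polynomial of degree at most $k$ divided by $\prod_j(t_j+\beta)$, so it has at most $k$ zeros in $[0,\infty]$. The functions therefore form a Chebyshev system, and the weights of the measure alternate strictly in sign.

The total mass is zero, so after scaling the measure is a difference $\mu^+-\mu^-$ of probability measures. We have $T_+=1$ on the support of one of them and $T_+=-1$ on the support of the other. Now $F_{\mu^+}=F_{\mu^-}$ at the nodes, while (S9) gives $|F_{\mu^+}(t)-F_{\mu^-}(t)|=B$. By (S11) and Lemma~\ref{lem:match}, the minimax error for $\nu(1,1)$ is at least $B/2$. Exchanging the exposure labels covers $\nu(0,0)$.

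\paragraph{Lower bounds in (ii) and (iii).} Take the $k+1$ alternation points of $T$, with $\infty$ replaced by a large finite number $\Lambda$. A nonzero signed measure on them annihilates $\rho_\beta(t_1),\ldots,\rho_\beta(t_k)$. These functions form a Chebyshev system on $[0,\infty)$, so the weights again alternate. Scale the measure so that its positive and negative parts have mass at most one. Complete both parts to probability measures $\mu^\pm$ by atoms at $\infty$, where $\rho_\beta$ vanishes.

The functions $F^\pm=F_{\mu^\pm}$ are positive and agree at the nodes. With suitable labelling, $T(\beta)/T(-t)=\pm\varepsilon+o(1)$ on the finite atoms of $\mu^\pm$ as $\Lambda\to\infty$. The right side of (S10) has the same integral under both measures, so
\[
\log\frac{F^+(t)}{F^-(t)}\to\log\frac{1+\varepsilon}{1-\varepsilon}=4\artanh B.
\]
Apply (S11) and Lemma~\ref{lem:match} for each fixed $\Lambda$, and then let $\Lambda\to\infty$. This gives the lower bound $2\artanh B$ for $\log\nu(a,a)$ and for $\log\RR^{\mathrm{TE}}$.

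For the last claim, pool in equal parts the studies (S11) for $\mu^+$ and those for $\mu^-$ with the exposure labels exchanged. Form a second sequence with the roles of $\mu^+$ and $\mu^-$ reversed. The two limiting split reports agree, and the limiting values of $\log\RR^{\mathrm{TE}}$ are $\pm\log[\{F^+(t)+\pi\}/\{F^-(t)+\pi\}]$. By Lemma~\ref{lem:match}, the minimax error is at least this logarithm. Multiplying all odds and all atoms by a common factor leaves $B$ and $F^\pm(t)$ unchanged, while $\pi\to0$ as the factor tends to zero. Letting $\Lambda\to\infty$ afterwards completes the proof.\qed

\subsection*{S5\quad Proof of Theorem~\ref{thm:plain}}

\paragraph{Upper bounds.} Put $z_j=t_j/t-1$. For weights $w_j$ that sum to one, let $S(q)=\sum_jw_jz_j/(1+qz_j)$. Write $(1+zq_1)/(1+zq_2)=1+(q_1-q_2)z/(1+zq_2)$ in (S2), and treat the second ratio in the same way. For $V=V_{aa^\ast}$ this gives
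\begin{equation}
\frac{\sum_jw_jV(t_j)}{V(t)}-1=\E^\ast\Big\{(q_1-q_2)S(q_2)+(q_3-q_4)S(q_4)-(q_1-q_2)(q_3-q_4)\frac{S(q_2)-S(q_4)}{q_2-q_4}\Big\}, \tag{S12}
\end{equation}
where the quotient is a derivative if $q_2=q_4$. With suprema taken over $[0,1]$, the relative error is thus at most $\sup|S|$ if $a=a^\ast$, and at most $2\sup|S|+\sup|S'|$ otherwise.

By partial fractions, such weights exist for any rational function $S$ whose only poles are simple ones among the $-1/z_j$ and which satisfies $qS(q)\to1$ as $q\to\infty$. For $k\ge4$, let $T_\circ$ be the Chebyshev--Markov function of $t_4,\ldots,t_k$, and take
\[
S(q)=\frac{z_1}{1+qz_1}\cdot\frac{qz_2}{1+qz_2}\cdot\frac{(q-1)z_3}{1+qz_3}\cdot\frac{T_\circ\{t(1-q)/q\}}{T_\circ(-t)}.
\]
For $k\le3$, keep only the first $k$ factors. This choice is admissible, because $t(1-q)/q$ equals $-t_j$ at $q=-1/z_j$ and tends to $-t$ as $q\to\infty$, and because $T_\circ$ is finite at infinity.

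On $[0,1]$ we have $1+qz_j\ge1/\Gamma$ and $|T_\circ\{t(1-q)/q\}|\le1$. Moreover,
\[
|z_j|\le(1+\sqrt\Gamma)^2|\chi(\pi_j,\pi)|,\qquad\frac1{|T_\circ(-t)|}\le2\prod_{j\ge4}|\chi(\pi_j,\pi)|.
\]
Hence $\sup|S|\le CB$. By (S7), the derivative of $T_\circ\{t(1-q)/q\}$ with respect to $q$ is at most $k/\{2q(1-q)\}$ in absolute value. The second and third factors of $S$ cancel this denominator, so $\sup|S'|\le CkB$.

The relative error in (S12) is therefore at most $CB$ if $a=a^\ast$ and at most $CkB$ otherwise. When this bound is at most $1/2$, the error on the log scale is at most twice the bound. When it exceeds $1/2$, use $V(t_1)$ instead; by (S2) its log error is at most $2\log\Gamma$, which is within a constant multiple of the bound. The log effects are signed sums of log risks, so the upper bounds follow.

\paragraph{Lower bounds.} By Theorem~\ref{thm:shape}(ii), there is a study with overlap $1/18$ in which all four curves equal $\pi$. By the same result and Lemma~\ref{lem:cauchy}, there is a second study with this overlap in which exactly one curve is changed, either
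\[
\nu(a,a;\pi)=\pi+\delta(1-\pi)H_b(t)\qquad\text{or}\qquad\nu(a,1-a;\pi)=\pi+ck(1-\pi)H_b(t).
\]
The two plain reports coincide, since $H_b$ vanishes at the nodes. At the target, the log risks differ by $\log(1+v)$, where $v=\delta H_b(t)/t$ or $v=ckH_b(t)/t$. On $I$ we have $cB\le|H_b(t)/t|\le B$, and $kB\le k\tanh^k\{(\log\Gamma)/4\}\le C$. Hence $|\log(1+v)|\ge|v|/(1+|v|)$ is at least $cB$ in the first case and $ckB$ in the second. Changing $\nu(1,1)$ gives the bound for the total effect. Changing $\nu(1,0)$ gives it for the direct effect and the mediated interaction, and changing $\nu(0,1)$ gives it for the indirect effect.\qed

\subsection*{S6\quad Proof of Proposition~\ref{prop:width}}

Part (i) follows from Theorem~\ref{thm:plain} and (\ref{eq:zol}).

For part (ii), identify the $k$-dimensional sphere with the real polynomials $p$ of degree at most $k$ whose coefficient vector has length one. Obtain $p^\sharp$ from $p$ by reflecting in the imaginary axis each zero with positive real part, and by choosing the sign so that $p^\sharp(1)>0$. Then $p^\sharp$ is the unique real polynomial that has no zeros in $\re u>0$, is positive at $1$, and has the same modulus as $p$ on the imaginary axis. If $p_n\to p$, the $p_n^\sharp$ have bounded coefficients, and by Hurwitz's theorem every limit point has these three properties. Hence $p_n^\sharp\to p^\sharp$.

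The function $h_p=p/p^\sharp$ has the form $\pm\prod_j(u-\zeta_j)/(u+\bar\zeta_j)$, with at most $k$ factors and $\re\zeta_j>0$. It satisfies the conditions of Lemma~\ref{lem:cauchy}, and $h_{-p}=-h_p$. If $p_n\to p$, then $h_{p_n}\to h_p$ at all but finitely many points of the imaginary axis. Dominated convergence shows that $p\mapsto\sigma_{h_p}$ is continuous in $\|\cdot\|$.

Choose the risk in question, or one that enters the effect in question. By Theorem~\ref{thm:shape}(ii), there is a study $\mathcal S_p$, continuous in $p$, in which this risk equals $\pi+\delta(1-\pi)H_{h_p}(t)$ and the other three equal $\pi$. The Borsuk--Ulam theorem gives a $p$ with $\Phi(\mathcal S_p)=\Phi(\mathcal S_{-p})$. On $I$, the log curves of these two studies differ by at least $2\delta|H_{h_p}(t)|/t\ge c|h_p(\sqrt t)|$.

For $u>0$ and $\re\zeta>0$, put $\omega=2u(|\zeta|-\re\zeta)\ge0$. Then
\[
\Big|\frac{u-\zeta}{u+\bar\zeta}\Big|^2=\frac{(u-|\zeta|)^2+\omega}{(u+|\zeta|)^2-\omega}\ge\Big(\frac{u-|\zeta|}{u+|\zeta|}\Big)^2.
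\]
Thus $|h_p(\sqrt t)|$ is at least the product $B$ formed with the at most $k$ points $t_j=|\zeta_j|^2$. By (\ref{eq:zol}), its maximum over $I$ is at least $R^{-k}$.\qed

\end{document}
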